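# TRUTHFUL DISPATCH IN ELECTRICITY SPOT MARKETS WITH START-UP COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which deterministic dispatch rules can be combined with payments that make truthful bidding a dominant strategy, when a bid consists of a start-up cost and a quadratic energy cost. We consider rules that waste no energy, ignore rejected bids and sunk start-up costs, and let every producer enter and leave. When all start-up costs are zero, the rule must also be continuous and treat producers as substitutes, strictly so when they are active. For any number of producers, such a rule is truthful if and only if it minimizes a weighted sum of the bid costs plus a bid-independent penalty. This is a Roberts theorem with only three parameters per producer. The proof treats the shutdown of a unit as a shock of Burgers' equation. On uncapacitated networks with thermal losses we deduce a characterization of the usual cost-minimizing dispatch, and we show that the theorem fails if start-up costs are removed from the bids.

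## 1. Introduction

In a pool-based electricity market the producers submit cost functions, and an Independent System Operator (ISO) minimizes the total announced cost. When energy is paid at nodal prices, producers gain by misreporting. The resulting multi-leader-follower game may have no pure equilibrium [10], and thermal losses alone create market power [4]. Aussel, Correa and Marechal [1] studied this game with quadratic bids and quadratic losses. Under additional assumptions they obtained an equilibrium for a network of two islands.

One can instead look for markets in which reporting the true cost is a dominant strategy. The Vickrey–Clarke–Groves (VCG) payments [18, 6] achieve this and have been examined for electricity in [8, 17]. By [5, 9] they are essentially the only such payments when the dispatch minimizes total cost. An operator, however, has reasons to want another dispatch. It may wish to lower its payments, as in Heymann–Jofré [7], to weigh losses differently, or to avoid solving an NP-hard unit commitment problem. The question is then which dispatch rules can be made truthful at all.

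For unrestricted valuations and a finite range of at least three outcomes, Roberts [16] proved that only affine optimizers can. Extensions to restricted domains are known for rich classes of valuations. Lavi–Mu'alem–Nisan [13] obtain almost affine optimizers for general monotone valuations, under an independence condition and further hypotheses. Nath–Sen [15] treat arbitrary values for finitely many objects under non-bossiness. Carbajal–McLennan–Tourky [2] treat domains in which any two outcomes can be favoured over all the others. For multi-unit auctions, Dobzinski–Nisan [3] exhibit non-affine truthful rules and give a partial characterization for two bidders. These results do not cover the costs $f+ax+bx^2$ of a generating unit. This family has three parameters for a continuum of outputs, and it cannot favour two arbitrary outputs over all the others.

Our aim is to settle the question for this bid format, within a natural class of rules. The rules waste no energy, ignore rejected bids and sunk start-up costs, and allow entry and exit. On bids without start-up costs they are continuous, and producers are substitutes, strictly when active. Theorem 3.7 states that such a rule is truthful if and only if it is an affine minimizer, and that its payments are then weighted VCG payments. No efficiency or differentiability is assumed.

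We then turn to networks with losses as in [1], assuming that no producer is indispensable and that a Slater condition holds. The ISO's rule belongs to our class. Conversely, suppose that a truthful rule of the class does not depend on the currency unit, and minimizes total cost at one profile with no start-up costs and all producers active. Then it minimizes total cost at every profile (Theorem 4.2). Start-up costs are essential: without them, a continuum of other treatments of losses can be made truthful (Corollary 1).

The starting point is Lemma 3.2 of [1], by which the ISO's dispatch solves Burgers' equation $\partial_{b_i}q_i=2q_i\,\partial_{a_i}q_i$ wherever it is smooth. This equation is also the local incentive condition for two-parameter quadratic preferences; see Laffont–Maskin–Rochet [12]. When a start-up cost shuts one unit down, the output of every other active unit has a shock, which must satisfy the Rankine–Hugoniot condition. We show that these conditions, taken together, force the rule to derive from a potential. As in [3], we work with payments rather than directly with allocations. The link between potentials and affine optimizers is due to Jehiel–Meyer-ter-Vehn–Moldovanu [11], and the four-cycle test for a potential to Monderer–Shapley [14].

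Section 2 presents the model and the assumptions. Section 3 proves the characterization, and Section 4 applies it to networks with losses.

## 2. Dispatch rules: The mathematical model

The network is a finite connected graph, possibly reduced to one node. We write $m\sim n$ when a line joins the nodes $m$ and $n$.

* $L_{nm}=L_{mn}>0$ is the loss coefficient of the line, and $t_{nm}=-t_{mn}$ is its flow.
* $D_n\ge0$ is the demand at node $n$. The total demand is positive.
* The producers are $1,\dots,N$, with $N\ge2$. Producer $i$ is located at node $n(i)$.

Several producers may share a node, so the two islands market of [1] is the network with two nodes.

**A - The ISO's problem**

Let $K$ be the set of production vectors $x\in\mathbb R_+^N$ for which there are flows satisfying
$$\sum_{i:\,n(i)=n}x_i-\sum_{m\sim n}\Big(t_{nm}+\frac{L_{nm}}2t_{nm}^2\Big)\ge D_n\qquad\text{for every node }n. \tag{1}$$
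This set is convex. It is closed because summing (1) bounds the flows in terms of $x$.

A bid of producer $i$ is $\theta_i=(f_i,e_i)$, where $f_i\ge0$ is the start-up cost and $e_i=(a_i,b_i)\in E=(0,\infty)^2$. With $\phi(y)=(y,y^2)$, the cost of an output $y$ is
$$C(\theta_i,y)=f_i1_{[y>0]}+a_iy+b_iy^2=f_i1_{[y>0]}+\langle e_i,\phi(y)\rangle .$$
A bid with $f_i=0$ is called *convex* and is identified with $e_i$. A producer is *active* if its output is positive. The ISO's problem is
$$\mathrm{ISO}(\theta):\qquad\min_{x\in K}\ \sum_iC(\theta_i,x_i).$$

**B - Truthful dispatch rules**

A *dispatch rule* is a map $q$ assigning a point of $K$ to every profile $\theta$ of bids. It is *truthful* if there are payments $p_i(\theta)$ such that, for all $i$, $\theta$ and $\theta_i'$,
$$p_i(\theta)-C(\theta_i,q_i(\theta))\ \ge\ p_i(\theta_i',\theta_{-i})-C(\theta_i,q_i(\theta_i',\theta_{-i})).$$
It is an *affine minimizer* if there are weights $w_i>0$ and a function $\gamma:K\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that $q(\theta)$ always minimizes over $K$ the function
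$$J(\theta,x)=\sum_iw_iC(\theta_i,x_i)+\gamma(x). \tag{2}$$

*Market assumptions.* We denote by $(\mathcal H)$ the following conditions on $q$.

$(\mathcal H_1)$ *No waste.* If $x\in K$ and $x\le q(\theta)$, then $x=q(\theta)$.

$(\mathcal H_2)$ *Rejected bids and sunk costs are ignored.* Let $\theta$ and $\theta'$ differ only in the bid of $i$. Then $q(\theta)=q(\theta')$ in each of two cases: (a) $i$ is inactive at both profiles; (b) $i$ is active at both profiles and $e_i=e_i'$.

$(\mathcal H_3)$ *Exit and entry.* Given $b_i$ and $\theta_{-i}$, the convex bid $(a_i,b_i)$ obtains zero output for all large $a_i$. Against any convex bids of the others, some convex bid of $i$ obtains a positive output.

$(\mathcal H_4)$ *Competition on convex bids.* On $E^N$ the rule is continuous, and $q_j$ is nondecreasing in $a_i$ and $b_i$ for $j\neq i$. If $i$ and $j$ are active at $e\in E^N$, every increase of $a_i$ strictly increases $q_j$.

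**Remark 1.** Assumption $(\mathcal H_2)$ reflects the usual clearing in two stages, where units are committed and then dispatched according to their energy bids. It is weaker than non-bossiness, which requires $q(\theta)=q(\theta')$ whenever $q_i(\theta)=q_i(\theta')$. For $N=2$ it follows from $(\mathcal H_1)$.

## 3. Characterization of the truthful rules

We first show that neither continuity nor strictness can be omitted from $(\mathcal H_4)$.

**Example 3.0.1.** Take one node with demand 1.

i) Let $N=2$. Give the whole demand to producer 1 if $C(\theta_1,1)\le C(\theta_2,1)^2$, and to producer 2 otherwise. Paying the winner its threshold cost makes this rule truthful, and the only part of $(\mathcal H)$ that fails is continuity. It is not an affine minimizer, since the boundary between the two outcomes is a parabola.

ii) Let $N=3$. Let producer 1 sell its preferred quantity in $[0,1/2]$ at unit price 1, choosing zero in case of a tie. Share the remainder between producers 2 and 3 by the ISO's rule of Proposition 2. This rule is truthful, and only strictness fails. If it were an affine minimizer, its optimal value on $E^N$ would have partial derivatives $w_kq_k$ with respect to $a_k$. This is impossible, because $q_2$ depends on $a_1$ while $q_1$ does not depend on $a_2$.

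In Lemmas 3.1 to 3.6, $q$ is a truthful rule satisfying $(\mathcal H)$.

### 3.1. Characteristics and shocks

Against a given $\theta_{-i}$, two bids that obtain the same output receive the same payment. Subtracting a function of $\theta_{-i}$, we may assume that zero output is paid zero. We use the following notation.

* $q^{-i}(\theta_{-i})$ is the dispatch when $i$ is inactive. It is well defined by $(\mathcal H_2)$ and $(\mathcal H_3)$.
* $\pi_i(e_i,\theta_{-i})\ge0$ is the profit of $i$ when its true cost and its bid are both the convex bid $e_i$.
* $\nabla_i$ is the gradient with respect to $e_i$.

Functions written without arguments are evaluated at convex profiles.

**Lemma 3.1.**

*a) If the convex bids $z,z'$ of producer $i$ obtain the outputs $y,y'$ against the same $\theta_{-i}$, then*
$$\langle z-z',\phi(y')-\phi(y)\rangle\ge0. \tag{3}$$
*In particular the output of a convex bid is nonincreasing in $a_i$ and $b_i$. Moreover*
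$$\pi_i(e_i,\theta_{-i})=\int_{a_i}^\infty q_i((\alpha,b_i),\theta_{-i})\,d\alpha. \tag{4}$$

*b) If $q_i(\theta)>0$, then $f_i\le\pi_i(e_i,\theta_{-i})$ and $q(\theta)=q(e_i,\theta_{-i})$. If $q_i(\theta)=0$, then $f_i\ge\pi_i(e_i,\theta_{-i})$ and $q(\theta)=q^{-i}(\theta_{-i})$.*

*c) For every bounded set $U\subset E^N$ there is an exit bid $\bar e_i\in E$, such that $q_i(\bar e_i,e_{-i})=0$ for all $e\in U$. On convex profiles $q^{-i}$ and $\pi_i$ are continuous, and $\nabla_i\pi_i=-\phi(q_i)$.*

*d) Let $e\in E^N$, $y=q_i(e)$ and $e_i^\tau=(a_i-2\tau y,\ b_i+\tau)\in E$, with $\tau\ge0$. Then $q_i(e_i^\tau,e_{-i})=y$. The function $z\mapsto\pi_i(e_i^\tau,z)-\pi_i(e_i,z)$ attains its maximum over $E^{N-1}$ at $z=e_{-i}$.*

*e) If $q_i(e)=0$, one can lower $a_i$ so that $i$ becomes active while the dispatch stays arbitrarily close to $q(e)$.*

*Proof.* a) Truthfulness says that $-\phi(y)$ is a subgradient of $\pi_i(\cdot,\theta_{-i})$ at $z$. So this function is convex and (3) holds. It vanishes for large $a_i$, which gives (4).

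b) Let $y=q_i(\theta)>0$. The type $e_i$ can bid $\theta_i$, and the type $\theta_i$ can secure zero profit. Hence
$$\pi_i(e_i,\theta_{-i})\ge p_i(\theta)-\langle e_i,\phi(y)\rangle\ge f_i.$$
If $f_i>0$, this profit is positive, so the bid $e_i$ is active and $(\mathcal H_2)$(b) applies. If $f_i=0$ there is nothing more to prove.

If $q_i(\theta)=0$, the type $\theta_i$ earns zero. By bidding $e_i$ it would earn at least $\pi_i(e_i,\theta_{-i})-f_i$, so this number is nonpositive.

c) Let $M$ bound all coordinates on $U$, and choose any $\bar b_i>0$. By $(\mathcal H_3)$ some bid $(\bar a_i,\bar b_i)$ is inactive when all the others bid $(M,M)$. By $(\mathcal H_4)$ it is an exit bid for $U$.

Thus $q^{-i}=q(\bar e_i,\cdot)$ locally, and the integrand in (4) vanishes beyond a locally uniform bound. This proves the continuity statements. A convex function with a continuous selection of subgradients is differentiable, which gives $\nabla_i\pi_i$.

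d) For $z=e_i$ and $z'=e_i^\tau$, inequality (3) reads $-\tau(y'-y)^2\ge0$, so $y'=y$. Furthermore
$$\frac d{d\tau}\pi_i(e_i^\tau,z)=y^2-\big(q_i(e_i^\tau,z)-y\big)^2\le y^2,$$
with equality when $z=e_{-i}$.

e) By $(\mathcal H_3)$ some bid $(a,b)$ is active against $e_{-i}$. If $b\ge b_i$, so is $(a,b_i)$. If $b<b_i$, raise $a$ until the output $y$ is positive but so small that $a-2(b_i-b)y>0$, and apply d). In both cases some bid with quadratic coefficient $b_i$ is active.

Hence $q_i$ vanishes exactly on a half-line $a_i\ge a^*$ with $a^*>0$. The dispatch at $a^*$ is $q(e)$, and it suffices to take $a_i$ slightly below $a^*$. ∎

Part d) says that $q_i$ is constant along the characteristics of Burgers' equation. The next lemma is the corresponding shock condition, in a form that needs no smoothness of $F$. A jump between outputs $y^+$ and $y^-$ must follow a curve of slope $da/db=-(y^++y^-)$.

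**Lemma 3.2.** *Let $G\subset E$ be an open rectangle. Let $F,y^+,y^-$ be continuous on $G$, with $y^\pm\ge0$ and $y^+\ne y^-$ everywhere. Let $\Psi\in C^1(G)$ satisfy $\nabla\Psi=\phi(y^-)-\phi(y^+)$. Assume that, for $z,z'\in G$,*
$$F(z)>F(z')\ \Longrightarrow\ \big\langle z-z',\ \phi(y^-(z'))-\phi(y^+(z))\big\rangle\ge0. \tag{5}$$
*Then $F$ is a nondecreasing function of $\Psi$.*

*Proof.* Let $c$ be a $C^1$ curve in $G$ with $(\Psi\circ c)'>0$. Take $z=c(s)$ and $z'=c(s')$. As $s'\downarrow s$, the scalar product in (5) divided by $s'-s$ tends to $-(\Psi\circ c)'(s)<0$. Hence $F(c(s))\le F(c(s'))$ for $s'$ slightly larger than $s$. Being continuous, $F\circ c$ is nondecreasing.

Since $\nabla\Psi=(y^--y^+)(1,\ y^-+y^+)$, the pair $(\Psi,b)$ is a system of local coordinates. Taking for $c$ straight segments in these coordinates, we find that locally $\Psi(z)<\Psi(z')$ implies $F(z)\le F(z')$. By continuity, $F$ is locally a nondecreasing function of $\Psi$.

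Both partial derivatives of $\Psi$ have a constant nonzero sign. Each level set of $\Psi$ in $G$ is therefore the graph of a continuous function over an interval, and is connected. So the local statement holds on all of $G$. ∎

### 3.2. Construction of the weights

For $i\ne j$, let $\Omega_{ij}\subset E^N$ be the open set where $i$ and $j$ are active. A *box* is a bounded product $U=\prod_kU_k$ of open rectangles of $E$.

Given a box $U\subset\Omega_{ij}$, choose exit bids for $U$. Let $\pi_i^{-j}$ be $\pi_i$ with $e_j$ replaced by $\bar e_j$, and put
$$\Delta_i=\pi_i-\pi_i^{-j},\qquad\Delta_j=\pi_j-\pi_j^{-i}.$$
By Lemma 3.1 and $(\mathcal H_4)$ we have on $U$
$$\nabla_j\Delta_j=\phi(q_j^{-i})-\phi(q_j)=(q_j^{-i}-q_j)\,(1,\ q_j^{-i}+q_j),\qquad q_j^{-i}>q_j, \tag{6}$$
and likewise with $i$ and $j$ exchanged. By (4) and $(\mathcal H_4)$, $\pi_i$ is nondecreasing in $a_j$ on $E^N$, and strictly increasing in $a_j$ on $U$. So $\Delta_i$ and $\Delta_j$ are continuous on $U$ and strictly increasing in both $a_i$ and $a_j$.

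**Lemma 3.3.** *On $U$ one has $\Delta_i=w_{ij}\Delta_j+c$, where $w_{ij}>0$ and $c$ depend only on the bids of the producers other than $i$ and $j$. The function $w_{ij}$ is continuous.*

*Proof.* We fix the other bids and omit them from the notation. The proof has four steps.

*Step 1: $\Delta_i$ and $\Delta_j$ rank in the same way any two points of $U_i\times U_j$ that differ in the bid of one producer only.*

Fix $e_i$ and let $z,z'\in U_j$ satisfy $\pi_i(e_i,z)>\pi_i(e_i,z')$. Let $i$ bid $(f_i,e_i)$, with $f_i$ strictly between these two numbers. By Lemma 3.1 b), producer $j$ obtains $q_j(e_i,z)$ by bidding $z$, and $q_j^{-i}(z')$ by bidding $z'$. Thus inequality (3) for producer $j$ gives (5) with
$$F=\pi_i(e_i,\cdot),\qquad y^+=q_j(e_i,\cdot),\qquad y^-=q_j^{-i},\qquad\Psi=\Delta_j(e_i,\cdot).$$
Since $\Delta_i-\pi_i$ does not depend on $e_j$, Lemma 3.2 shows that $\Delta_i(e_i,\cdot)$ is a nondecreasing function of $\Delta_j(e_i,\cdot)$. This function is strictly increasing, because $\Delta_i$ is strictly increasing in $a_j$. The case of fixed $e_j$ is symmetric.

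*Step 2: if $e_i^\tau\in U_i$ is as in Lemma 3.1 d), then $q_j(e_i^\tau,e_j)=q_j(e_i,e_j)$.*

By that lemma, for $z\in U_j$,
$$\pi_i(e_i^\tau,z)-\pi_i(e_i^\tau,e_j)\le\pi_i(e_i,z)-\pi_i(e_i,e_j).$$
By Step 1, $\Delta_j(e_i^\tau,z)>\Delta_j(e_i^\tau,e_j)$ therefore implies $\Delta_j(e_i,z)>\Delta_j(e_i,e_j)$. So the gradients of $\Delta_j(e_i^\tau,\cdot)$ and $\Delta_j(e_i,\cdot)$ at $e_j$ are collinear. Since $q_j^{-i}$ does not depend on $e_i$, formula (6) gives the claim.

We also record that, by (6) and Lemma 3.1 d),
$$\frac d{d\tau}\Delta_i(e_i^\tau,e_j)=\big(q_i^{-j}(e_i^\tau)-q_i(e_i,e_j)\big)^2>0. \tag{7}$$

*Step 3: locally $\Delta_i=g(\Delta_j)$, with $g$ continuous and strictly increasing.*

Fix $(e_i,e_j)$ and let $d=\Delta_j(e_i,e_j)$. Replace $e_i$ by $e_i^\tau$ with $\tau>0$ small. This raises $\Delta_i$ and leaves $q_j$ unchanged. Then lower the linear coefficient until $\Delta_i$ returns to its initial value. By Step 1 and $(\mathcal H_4)$, the resulting bid $e_i'\in U_i$ satisfies
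$$\Delta_j(e_i',e_j)=d,\qquad q_j(e_i',e_j)<q_j(e_i,e_j).$$
By (6), the gradients of $\Delta_j(e_i,\cdot)$ and $\Delta_j(e_i',\cdot)$ at $e_j$ are independent. Hence there is an arc through $e_j$ on which $\Delta_j(e_i',\cdot)=d$, and whose endpoints $z^\pm$ satisfy
$$\Delta_j(e_i,z^-)<d<\Delta_j(e_i,z^+).$$

Let $(\tilde e_i,\tilde e_j)$ be close to $(e_i,e_j)$, with $\Delta_j(\tilde e_i,\tilde e_j)=d$. The two strict inequalities remain true for $\tilde e_i$, so the arc contains a point $z$ with $\Delta_j(\tilde e_i,z)=d$. Thus $\Delta_j=d$ at each of the points
$$(\tilde e_i,\tilde e_j),\quad(\tilde e_i,z),\quad(e_i',z),\quad(e_i',e_j),\quad(e_i,e_j).$$
Consecutive points differ in one bid only. By Step 1, $\Delta_i$ takes the same value at all five.

So $\Delta_i$ is locally constant on each level set of $\Delta_j$. As $\Delta_j$ is continuous and strictly increasing in $a_j$, every point has a neighbourhood in which these level sets are continuous graphs over a connected set. There $\Delta_i=g(\Delta_j)$. Varying $a_j$ alone shows that $g$ is continuous and strictly increasing.

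*Step 4: $g$ is affine.*

Take a base point $(e_i,e_j)$ in such a neighbourhood. Consider the points $(e_i^\sigma,e_j^\tau)$ for $\sigma,\tau\in[0,\varepsilon]$, with $\varepsilon$ small. By Lemma 3.1 d) and Step 2, both $q_i$ and $q_j$ are constant on this square.

By (7), $\partial_\sigma\Delta_i$ does not depend on $\tau$. Symmetrically, $\partial_\tau\Delta_j$ does not depend on $\sigma$. So each of $\Delta_i$ and $\Delta_j$ is the sum of a function of $\sigma$ and a function of $\tau$.

Write $\Delta_j=d+r(\sigma)+s(\tau)$ with $r(0)=s(0)=0$. The functions $r$ and $s$ are continuous, and strictly increasing by (7) and Step 1. With $\delta=\min(r(\varepsilon),s(\varepsilon))>0$, the additivity of $\Delta_i$ becomes
$$g(d+r+s)+g(d)=g(d+r)+g(d+s)\qquad\text{for all }r,s\in[0,\delta].$$
This is Cauchy's equation, so the continuous function $g$ is affine on $[d,d+\delta]$. Now $\delta$ depends continuously on the base point. Lowering $a_j$ slightly, we see that $g$ is affine on a neighbourhood of $d$.

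Hence $\Delta_i=w_{ij}\Delta_j+c$ locally, with $w_{ij}>0$. The coefficients are unique, so they are constant on the connected set $U_i\times U_j$. Finally, $w_{ij}$ is the quotient of the increments of $\Delta_i$ and $\Delta_j$ between two fixed values of $a_j$. It is therefore continuous in the other bids. ∎

Lemma 3.3 and (6) give
$$\nabla_j\pi_i=w_{ij}\big(\phi(q_j^{-i})-\phi(q_j)\big),\qquad w_{ij}w_{ji}=1. \tag{8}$$
In particular $w_{ij}$ does not depend on the box or on the exit bids. It is a continuous function on $\Omega_{ij}$, locally independent of $e_i$ and $e_j$.

Let $R=[\xi_0,\xi_1]\times[\zeta_0,\zeta_1]$ be a rectangle in one coordinate $\xi$ of $e_i$ and one coordinate $\zeta$ of $e_j$, all other coordinates being fixed. Write
$$\square_Rh=h(\xi_1,\zeta_1)-h(\xi_1,\zeta_0)-h(\xi_0,\zeta_1)+h(\xi_0,\zeta_0).$$
If $R\subset\Omega_{ij}$, then $R$ lies in a box contained in $\Omega_{ij}$, and Lemma 3.3 gives
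$$\square_R\pi_i=w_{ij}\,\square_R\pi_j. \tag{9}$$

So far a single start-up cost has been used. Two of them are used to remove the dependence of $w_{ij}$ on third parties.

**Lemma 3.4.** *There are constants $w_1,\dots,w_N>0$ such that $w_{ij}=w_j/w_i$ on $\Omega_{ij}$ for all $i\ne j$.*

*Proof. Step 1: $\Omega_{ij}$ is nonempty and connected.*

Repeated use of Lemma 3.1 e) gives a convex profile at which all producers are active. By Lemma 3.1 e) and $(\mathcal H_4)$, forgetting the coordinate $a_j$ maps $\Omega_{ij}$ onto the open set $\{q_i^{-j}>0\}$. Since $q_i^{-j}\ge q_i$, forgetting next $a_i$ maps this set onto the whole open orthant. By monotonicity, the fibres of both projections are intervals. An open set with connected projection and connected fibres is connected, and we apply this twice.

*Step 2: three active producers.*

Let $U$ be a box on which distinct producers $i,j,k$ are active. Take a point of $U$ at which $q_k^{-i}\ne q_k^{-j}$, and let only $e_k$ vary. Choose $a^+>a_i$ with $(a^+,b_i)\in U_i$. There are a small rectangle $G$ of bids $e_k$ and an open interval $I$ with two properties throughout $G$. First, $q_k^{-i}\ne q_k^{-j}$. Second, every $s\in I$ lies strictly between the values taken by $\pi_j$ when the linear coefficient of $i$ is $a_i$ and when it is $a^+$.

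Let $j$ bid $(s,e_j)$ with $s\in I$. For $e_k\in G$, let $a^*\in(a_i,a^+)$ be the linear coefficient of $i$ at which $\pi_j=s$. Suppose that $i$ submits the convex bid $(\alpha,b_i)$. By Lemma 3.1 b), the dispatch is $q^{-j}$ for $a_i\le\alpha<a^*$. For $\alpha>a^*$ it is the same as without the start-up cost $s$, and so it equals $q^{-i}$ for large $\alpha$. By (4) and (8), the profit of $i$ at $e_i$ is therefore
$$F_s=\pi_i+\int_{a_i}^{a^*}(q_i^{-j}-q_i)\,d\alpha=\pi_i+w_{ij}\,(s-\pi_j).$$

Now let $i$ bid $(f_i,e_i)$. By Lemma 3.1 b), the dispatch is $q^{-j}$ if $f_i<F_s$, and $q^{-i}$ if $f_i>F_s$. As in Step 1 of Lemma 3.3, inequality (3) for producer $k$ gives (5) with
$$F=F_s,\qquad y^+=q_k^{-j},\qquad y^-=q_k^{-i},\qquad\Psi=\pi_k^{-j}-\pi_k^{-i}.$$
So every $F_s$ is a function of $\Psi$ on $G$. The same is then true of $w_{ij}=(F_s-F_{s'})/(s-s')$.

The output $q_k^{-i}$ does not depend on $a_i$, whereas $q_k^{-j}$ is strictly increasing in $a_i$ on $U$ by $(\mathcal H_4)$. Starting from any point of $U$, we can therefore run this argument with two different values of $a_i$. We obtain functions $\Psi$ and $\Psi'$ whose gradients, being nonzero multiples of $(1,\ q_k^{-i}+q_k^{-j})$, are independent. As $w_{ij}$ does not depend on $a_i$, it is a function of each of the local coordinates $\Psi$, $\Psi'$ alone. Thus $w_{ij}$ is locally constant in $e_k$ on $U$.

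Return to a point where $q_k^{-i}\ne q_k^{-j}$, and put $v_l=\phi(q_k^{-l})-\phi(q_k)$ for $l=i,j$. By (8),
$$\nabla_kF_s=w_{ik}v_i-w_{ij}w_{jk}v_j,$$
and this vector is collinear with $\nabla\Psi=v_i-v_j$. Three distinct points of a parabola are not aligned, so $v_i$ and $v_j$ are independent. Hence $w_{ik}=w_{ij}w_{jk}$ at this point.

*Step 3: $w_{ij}$ is constant.*

Take a box in $\Omega_{ij}$, and a segment in it along which only $a_k$ or only $b_k$ increases, with $k\ne i,j$. Producer $k$ is active on an initial part of the segment and inactive on the rest. On the first part $w_{ij}$ is constant by Step 2.

Let $e,e'$ belong to the second part, and consider the rectangle $R=[a_i-\varepsilon,a_i]\times[a_j-\varepsilon,a_j]$ at each of them. By $(\mathcal H_4)$, $k$ is inactive on both rectangles. By $(\mathcal H_2)$, the dispatch is the same on both. The numbers $\square_R\pi_i$ and $\square_R\pi_j$ are integrals of $q_i$ and $q_j$ along the sides, so they are also the same. Since $\square_R\pi_j\ne0$ by $(\mathcal H_4)$, formula (9) gives $w_{ij}(e)=w_{ij}(e')$.

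By continuity, $w_{ij}$ is constant on the segment. It is thus constant on the box, and on $\Omega_{ij}$ by Step 1. In view of Step 2, we can take $w_1=1$ and $w_j=w_{1j}$ for $j>1$. ∎

### 3.3. The potential and the main theorem

**Lemma 3.5.** *There is a concave $C^1$ function $V$ on $E^N$ such that $\nabla_kV=w_k\phi(q_k)$ for every $k$.*

*Proof. Step 1: existence.*

It suffices to show that the continuous form
$$\omega=\sum_kw_k(q_k\,da_k+q_k^2\,db_k)$$
has zero integral around every coordinate rectangle $R$. In the plane of $e_i$ this is clear, since there $\omega=-w_i\,d\pi_i$.

Let $R$ involve a coordinate $\xi$ of $e_i$ and a coordinate $\zeta$ of $e_j$. The integral equals $w_i\square_R\pi_i-w_j\square_R\pi_j$. It vanishes if $R\subset\Omega_{ij}$, by (9) and Lemma 3.4. It also vanishes if $q_i\equiv0$ on $R$, because $q_j$ is then independent of $\xi$ by $(\mathcal H_2)$. The same holds if $q_j\equiv0$.

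In general, divide $R$ into $M^2$ equal closed cells. Only cells on which $q_i$ or $q_j$ takes both zero and positive values contribute. Follow a diagonal of cells along which $\xi$ increases and $\zeta$ decreases. If $q_i$ vanishes somewhere in one cell, then by monotonicity it vanishes on all later cells. So each diagonal contains at most one cell on which $q_i$ takes both kinds of values, and similarly for $q_j$.

At most $4M$ cells therefore contribute. Each contribution is $o(1/M)$, uniformly, because $q$ is uniformly continuous on $R$. Letting $M\to\infty$ shows that the integral is zero.

In the next two steps we use an elementary fact. If a continuous function $h$ on an open convex set is not concave, there is a point $z$ such that $h(z+v)+h(z-v)>2h(z)$ for arbitrarily small vectors $v$. To see this, take a segment on which $h$ goes below its chord, and let $z$ be the first minimizer of the difference.

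*Step 2: concavity in $a$.*

Fix $b$. The derivative $\partial V/\partial a_k=w_kq_k$ is nondecreasing in the other linear coefficients, so $V$ is supermodular in $a$. Suppose that it is not concave in $a$. Then there are a point $a$, a small closed Euclidean ball centred at $0$ and $\varepsilon>0$ such that
$$v\mapsto V(a+v)+V(a-v)-\varepsilon\|v\|^2$$
attains its maximum over the ball at some $v\ne0$.

By supermodularity we may replace the coordinates of $v$ by their absolute values, so that $v\ge0$. The optimality condition gives $\mu\ge0$ with
$$w_k\big(q_k(a+v)-q_k(a-v)\big)=(2\varepsilon+\mu)v_k\qquad\text{for all }k.$$
Thus $q(a+v)\ge q(a-v)$, and the two vectors differ. This contradicts $(\mathcal H_1)$.

*Step 3: joint concavity.*

Fix $e$ and let $x=q(e)$. By Lemma 3.1 d), the $C^1$ function
$$z\mapsto V(e_i^\tau,z)-V(e_i,z)=-w_i\big(\pi_i(e_i^\tau,z)-\pi_i(e_i,z)\big)$$
is minimal at $z=e_{-i}$. Its gradient vanishes there, so $q(e_i^\tau,e_{-i})=x$.

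Put $\Phi(e')=V(e')-\sum_kw_k\langle e_k',\phi(x_k)\rangle$. The derivative of $\Phi$ in the direction $(-2x_k,1)$ of the $k$-th bid is $w_k(q_k(e')-x_k)^2\ge0$.

Let $e'$ be close to $e$. Move both $e$ and $e'$ forward along these directions until their quadratic coefficients equal $\max(b_k,b_k')$. Call the resulting profiles $\tilde e$ and $\tilde e'$. Then $q(\tilde e)=x$ and $\Phi(\tilde e)=\Phi(e)$. Also, $\Phi$ is concave in $a$, and its gradient in $a$ vanishes at $\tilde e$. Therefore
$$\Phi(e')\le\Phi(\tilde e')\le\Phi(\tilde e)=\Phi(e).$$
So near every point, $V$ lies below its tangent plane at that point. By the elementary fact, $V$ is concave. ∎

**Lemma 3.6.** *Let $J$ be of the form (2). If $q(\theta)$ minimizes $J(\theta,\cdot)$ for every convex profile, then it does so for every profile. In that case*
$$p_i(\theta)=C(\theta_i,q_i(\theta))+\frac1{w_i}\Big(\min_{x\in K,\ x_i=0}J(\theta,x)-\min_{x\in K}J(\theta,x)\Big). \tag{10}$$

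*Proof.* We use induction on the number of positive start-up costs. Let $f_i>0$, and write $\pi=\pi_i(e_i,\theta_{-i})$. Let $\theta^\alpha$ be the profile in which $\theta_i$ is replaced by the convex bid $(\alpha,b_i)$.

By the induction hypothesis, $q(\theta^\alpha)$ minimizes $J(\theta^\alpha,\cdot)$. The optimal value $W(\alpha)$ is thus concave, with supergradient $w_iq_i(\theta^\alpha)$. By (4), $W(\alpha)=W(a_i)+w_i\pi$ for large $\alpha$. Consequently, for $x\in K$,
$$J(\theta,x)\ge W(a_i)+w_if_i\quad\text{if }x_i>0,\qquad J(\theta,x)\ge W(a_i)+w_i\pi\quad\text{if }x_i=0.$$
The second bound is attained at $q^{-i}(\theta_{-i})$. By Lemma 3.1 b), $q(\theta)$ attains the smaller of the two bounds. This completes the induction.

The same computation now applies to every $i$ and $\theta$. It shows that the bracket in (10) equals $w_i\max(\pi-f_i,0)$. By Lemma 3.1 b), $\max(\pi-f_i,0)$ is the profit of producer $i$. ∎

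We can now state the main result.

**Theorem 3.7.** *A dispatch rule satisfying $(\mathcal H)$ is truthful if and only if it is an affine minimizer. In that case the payment to producer $i$ is the weighted VCG payment (10), up to a function of $\theta_{-i}$.*

*Proof.* Let $q$ be truthful. With $V$ from Lemma 3.5, define
$$\gamma(x)=\sup_{e\in E^N}\Big(V(e)-\sum_kw_k\langle e_k,\phi(x_k)\rangle\Big).$$
Then $J(e,x)\ge V(e)$ for all $e$ and $x$. For $x=q(e)$ the supremum is attained at $e$, by concavity, so equality holds. Thus $q(e)$ minimizes $J(e,\cdot)$, and Lemma 3.6 applies.

The converse is the argument of Groves [6]. If $q$ is an affine minimizer, pay
$$p_i=-\frac1{w_i}\Big(\sum_{j\ne i}w_jC(\theta_j,q_j)+\gamma(q)\Big).$$
The profit of $i$ is then $-J/w_i$, evaluated with its true cost at the chosen dispatch. A truthful bid maximizes it. ∎

## 4. The case of networks with thermal losses

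In this section we make the following network assumption. It holds, for instance, whenever the loss coefficients are small enough.

$(\mathcal S)$ The demand can be met without any given producer. Every set of producers that can meet the demand can do so with strict inequalities in (1).

A rule is *scale invariant* if $q(se)=q(e)$ for all $e\in E^N$ and $s>0$. This means that on convex bids it does not depend on the currency unit.

For $\rho>0$ and $e\in E^N$, let $q^\rho(e)$ be the unique minimizer over $K$ of
$$\sum_i\int_0^{x_i}(a_i+2b_iy)^\rho\,dy .$$
For $\rho=1$ this is the ISO's problem of [1]. Transforming marginal costs in this way is in the spirit of the virtual costs of [7].

By $(\mathcal S)$, optimality of $(x,t)$ is equivalent to the existence of multipliers $\lambda_n\ge0$, complementary to (1), such that
$$\begin{gathered}(a_i+2b_ix_i)^\rho\ge\lambda_{n(i)},\quad\text{with equality if }x_i>0,\\ \lambda_n(1+L_{nm}t_{nm})=\lambda_m(1-L_{nm}t_{nm}).\end{gathered} \tag{11}$$

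All multipliers are positive. Indeed, some producer is active, so the set $Z=\{n:\lambda_n=0\}$ is not the whole network. Producers located in $Z$ are inactive, and each line leaving $Z$ carries the outward flow $1/L_{nm}$. If $Z$ were nonempty, the sum over $Z$ of the left-hand sides of (1) would be negative.

So (1) holds with equality. Solving (11) for the flows, as in [1, Proposition 5], gives
$$\sum_{i:\,n(i)=n}x_i=D_n+\sum_{m\sim n}\frac1{2L_{nm}}\Big(\frac{4\lambda_m^2}{(\lambda_m+\lambda_n)^2}-1\Big). \tag{12}$$
Each export term in the last sum is strictly increasing in $\lambda_m/\lambda_n$.

The flows determine $\lambda$ up to a factor, and any flows feasible for an optimal $x$ are optimal. Hence two of these problems with the same solution $x$ have proportional multipliers.

**Proposition 1.** *Assume $(\mathcal S)$ and restrict all bids to be convex. For every $\rho>0$, the rule $q^\rho$ is scale invariant, satisfies $(\mathcal H)$ and is truthful. Moreover, if $i$ and $j$ are active and $n(i)\ne n(j)$, an increase of $a_i$ strictly increases $\lambda_{n(i)}/\lambda_{n(j)}$.*

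*Proof.* The objective is homogeneous in $e$. It is strictly increasing, strictly convex and coercive in $x$. This gives scale invariance, $(\mathcal H_1)$, $(\mathcal H_2)$ and continuity.

*Exit and entry.* Let $\lambda$ be the multiplier of the problem without $i$. Its solution satisfies (11) for the full problem as soon as $a_i^\rho\ge\lambda_{n(i)}$. Conversely, if $i$ is inactive, the multiplier of the full problem is proportional to $\lambda$ and agrees with it at the node of an active producer. Hence $a_i^\rho\ge\lambda_{n(i)}>0$, which fails for small $a_i$.

*Competition.* Increase $a_i$ or $b_i$, and denote the new values by primes. Let $r=\min_n\lambda_n'/\lambda_n$.

Suppose that $r\le1$. At a node attaining this minimum no output increases, by (11), and no export term decreases. By (12) all of them are unchanged, so the neighbouring nodes also attain the minimum. Hence $\lambda'=r\lambda$ and $x'=x$. By (11) this is impossible if $i$ is active and $a_i$ has increased.

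If $r>1$, then (11) gives $x_j'\ge x_j$ for $j\ne i$, strictly when $x_j>0$. This proves $(\mathcal H_4)$. Together with $(\mathcal H_1)$, it shows that $q_i^\rho$ is nonincreasing in $a_i$.

*The price ratio.* In the situation of the last statement we have $r>1$. Let $n\ne n(i)$ be a node at which $\lambda_n'/\lambda_n$ is maximal. There no output decreases and no export term increases, so all are unchanged. Thus $n\ne n(j)$, and the neighbours of $n$ are also maximal. By connectedness the maximum is attained at $n(i)$, and it is not attained at $n(j)$.

*Truthfulness.* Fix $e_{-i}$. Call $(y,P)$ admissible if some bid $(a,b)$ obtains the output $y$ and has $a+2by=P$. By (11), every bid with the same value of $a+2by$ then obtains $y$.

If $(y,P)$ and $(y',P')$ are admissible and $y<y'$, then $P\ge P'$. Otherwise, for small $\varepsilon$, the bids $(P-2\varepsilon y,\varepsilon)$ and $(P'-2\varepsilon y',\varepsilon)$ would contradict the monotonicity in $a_i$.

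The attainable outputs form an interval containing $0$. Choose an admissible price $P(y)$ for each of them. As in Vickrey [18], pay $\int_0^yP$ for the output $y$. If the true cost $(a,b)$ obtains $y$, then $P(u)\ge a+2bu$ for $u<y$, and $P(u)\le a+2bu$ for $u>y$. So $y$ maximizes the profit. ∎

With start-up costs, $\mathrm{ISO}(\theta)$ has solutions, by lower semicontinuity and coercivity. By strict convexity it has at most one for each set of active producers. Fix an order on these sets. The *ISO's rule* selects the solution whose active set comes first.

**Proposition 2.** *Under $(\mathcal S)$, the ISO's rule satisfies $(\mathcal H)$ and is truthful.*

*Proof.* Assumption $(\mathcal H_1)$ is clear. Assumption $(\mathcal H_4)$ and entry follow from Proposition 1.

In case (a) of $(\mathcal H_2)$, the two objectives coincide on $\{x_i=0\}$. In case (b), they differ by a constant on $\{x_i>0\}$. In either case both selected dispatches are optimal for both profiles, so they are equal.

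It remains to check exit. A solution with active set $S\ni i$ minimizes the energy cost among the dispatches supported in $S$. If $S\setminus\{i\}$ can meet the demand, this minimizer has $x_i=0$ for large $a_i$, as in Proposition 1. If it cannot, the minimum tends to infinity with $a_i$, because $K$ is closed. On the other hand, the value of $\mathrm{ISO}(\theta)$ stays bounded by $(\mathcal S)$. So no set $S\ni i$ is selected when $a_i$ is large.

Truthfulness follows from Theorem 3.7. ∎

We now show that scale invariance removes the penalty $\gamma$.

**Lemma 4.1.** *Suppose that, on convex bids, $q$ satisfies $(\mathcal H)$, is scale invariant and is an affine minimizer with weights $w$. Then $q(e)=q^1(w_1e_1,\dots,w_Ne_N)$ for all $e\in E^N$.*

*Proof.* The rule is truthful on convex bids, so the parts of Lemma 3.1 that concern only convex bids apply. Fix $e$, let $x=q(e)$, and put $h(y)=\sum_kw_k\langle e_k,\phi(y_k)\rangle$. For every $e'$ we have $J(se,x)\le J(se,q(e'))$. Dividing by $s$ and letting $s\to\infty$ gives $h(x)\le h(q(e'))$.

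We may assume that $x_1>0$. Put $e^+=(e_1,2e_{-1})$. Since $q(e^+)=q(e_1/2,e_{-1})$, assumption $(\mathcal H_4)$ gives $q_k(e^+)\le x_k$ for $k\ne1$, strictly if $x_k>0$.

Similarly, $q_k(e_1,e_{-1}/2)>x_k$ for every $k\ne1$ with $x_k>0$. Apply Lemma 3.1 e) in turn to the producers $k\ne1$ that are still inactive. We obtain $e^-\le e^+$ with $e_1^-=e_1$ and $q_k(e^-)>x_k$ for all $k\ne1$.

Let $y\in K$ be close to $x$. Then $q_k(e^+)\le y_k\le q_k(e^-)$ for $k\ne1$. Consider the product of the segments $[e_k^-,e_k^+]$, $k\ne1$. By $(\mathcal H_4)$, $q_k\ge y_k$ on the face where $k$ bids $e_k^-$, and $q_k\le y_k$ on the opposite face. The Poincaré–Miranda theorem gives a profile $e'$ with $q_k(e')=y_k$ for all $k\ne1$.

By $(\mathcal H_1)$, $q_1(e')\le y_1$. Hence $h(y)\ge h(q(e'))\ge h(x)$. So $x$ is a local minimizer of the convex function $h$ on the convex set $K$, and therefore a global one. ∎

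**Theorem 4.2.** *Assume $(\mathcal S)$. Let $q$ be a truthful, scale invariant rule satisfying $(\mathcal H)$. Then there are weights $w_i>0$ such that $q(\theta)$ minimizes $\sum_iw_iC(\theta_i,x_i)$ over $K$ for every $\theta$.*

*If in addition $q(e)$ solves $\mathrm{ISO}(e)$ for one convex profile $e$ at which all producers are active, then $q(\theta)$ solves $\mathrm{ISO}(\theta)$ for every $\theta$.*

*Proof.* The first statement follows from Theorem 3.7, Lemma 4.1 and Lemma 3.6 applied with $\gamma=0$.

For the second, the problems with bids $(e_k)_k$ and $(w_ke_k)_k$ have the same solution $x$, so their multipliers are proportional. At the node $n(k)$ these multipliers equal $a_k+2b_kx_k$ and $w_k(a_k+2b_kx_k)$. Hence all the weights are equal. ∎

By (11), when both ends of a line have active producers, $q^\rho$ sets the ratio of their marginal bids to
$$\Big(\frac{1+Lt}{1-Lt}\Big)^{1/\rho}=1+\frac{2Lt}{\rho}+O\big((Lt)^2\big).$$
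To first order, $\rho=1$ accounts for the marginal loss $2Lt$, and $\rho=2$ for the average loss $Lt$. All these treatments of losses are truthful on convex bids. Only the marginal one is compatible with start-up costs under $(\mathcal H)$.

**Corollary 1.** *Assume $(\mathcal S)$, let $\rho\ne1$, and suppose that the producers are not all at the same node. On convex bids, $q^\rho$ is truthful and satisfies $(\mathcal H)$, but it is not an affine minimizer. It has no truthful extension satisfying $(\mathcal H)$ to bids with start-up costs.*

*Proof.* Suppose that $q^\rho$ is an affine minimizer. By Lemma 4.1, $q^\rho(e)=q^1(w_1e_1,\dots,w_Ne_N)$. Take $i,j$ with $n(i)\ne n(j)$, and let $P_k=a_k+2b_kq_k^\rho(e)$. The multipliers of the two problems are proportional, so on the nonempty open set $\Omega_{ij}$,
$$(P_i/P_j)^\rho=w_iP_i/(w_jP_j).$$
Since $\rho\ne1$, the ratio $\lambda_{n(i)}/\lambda_{n(j)}=(P_i/P_j)^\rho$ is constant there. This contradicts Proposition 1. The last statement follows from Theorem 3.7. ∎

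**Remark 2.** a) Under the hypotheses of the second part of Theorem 4.2, no payment scheme can compensate for an inexact unit commitment. The exact problem is NP-hard already at one node. Given positive integers $s_1,\dots,s_N,\sigma$, take $D=1$, $a_i=1$, $b_i=1/s_i$ and $f_i=s_i/\sigma^2$. The best dispatch with active set $S$ costs $1+s/\sigma^2+1/s$, where $s=\sum_{i\in S}s_i$. So the optimal value is $1+2/\sigma$ exactly when some subset has sum $\sigma$.

b) As in the ISO's problem of [1], there are no production or line capacities. When such limits bind, the ISO's rule may violate $(\mathcal H_4)$, and Theorem 3.7 does not cover that situation. We do not know whether $(\mathcal H_2)$ can be omitted for $N\ge3$.

## REFERENCES

[1] D. Aussel, R. Correa and M. Marechal, Electricity spot market with transmission losses, J. Ind. Manag. Optim., 9 (2013), 275–290.

[2] J. C. Carbajal, A. McLennan and R. Tourky, Truthful implementation and preference aggregation in restricted domains, J. Econom. Theory, 148 (2013), 1074–1101.

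[3] S. Dobzinski and N. Nisan, Multi-unit auctions: Beyond Roberts, J. Econom. Theory, 156 (2015), 14–44; arXiv:1004.1449.

[4] J. F. Escobar and A. Jofré, Monopolistic competition in electricity networks with resistance losses, Econom. Theory, 44 (2010), 101–121.

[5] J. Green and J.-J. Laffont, Characterization of satisfactory mechanisms for the revelation of preferences for public goods, Econometrica, 45 (1977), 427–438.

[6] T. Groves, Incentives in teams, Econometrica, 41 (1973), 617–631.

[7] B. Heymann and A. Jofré, Optimal auctions for networked markets with externalities, arXiv:1907.10080, 2019.

[8] B. F. Hobbs, M. H. Rothkopf, L. C. Hyde and R. P. O'Neill, Evaluation of a truthful revelation auction in the context of energy markets with nonconcave benefits, J. Regul. Econ., 18 (2000), 5–32.

[9] B. Holmström, Groves' scheme on restricted domains, Econometrica, 47 (1979), 1137–1144.

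[10] X. Hu and D. Ralph, Using EPECs to model bilevel games in restructured electricity markets with locational prices, Oper. Res., 55 (2007), 809–827.

[11] P. Jehiel, M. Meyer-ter-Vehn and B. Moldovanu, Ex-post implementation and preference aggregation via potentials, Econom. Theory, 37 (2008), 469–490.

[12] J.-J. Laffont, E. Maskin and J.-C. Rochet, Optimal nonlinear pricing with two-dimensional characteristics, in "Information, Incentives, and Economic Mechanisms," University of Minnesota Press, (1987), 256–266.

[13] R. Lavi, A. Mu'alem and N. Nisan, Towards a characterization of truthful combinatorial auctions, in "Proc. 44th IEEE Symposium on Foundations of Computer Science," (2003), 574–583.

[14] D. Monderer and L. S. Shapley, Potential games, Games Econom. Behav., 14 (1996), 124–143.

[15] S. Nath and A. Sen, Affine maximizers in domains with selfish valuations, ACM Trans. Econ. Comput., 3 (2015), Article 26.

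[16] K. Roberts, The characterization of implementable choice rules, in "Aggregation and Revelation of Preferences," North-Holland, (1979), 321–349.

[17] P. G. Sessa, N. Walton and M. Kamgarpour, Exploring Vickrey-Clarke-Groves mechanism for electricity markets, arXiv:1611.03044, 2016.

[18] W. Vickrey, Counterspeculation, auctions, and competitive sealed tenders, J. Finance, 16 (1961), 8–37.
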